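# A Direct Proof that the Conditional Kernel Stein Discrepancy Is Characterizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional kernel Stein discrepancy (CKSD) measures how well a conditional model fits a joint distribution. Its validity rests on a theorem of Matteucci and Kalinke: for a universal operator-valued kernel, the lifted Stein feature has mean zero if and only if the conditional mean of the original Stein feature vanishes almost everywhere. Their proof, like that of its Euclidean predecessor, invokes an injectivity theorem for kernel integral operators. We prove the theorem from the definition of universality and one scalar identity, without integral operators and without a topology on the covariates. Reading the same identity under a reweighted measure removes the theorem's square-integrability hypothesis. A first moment suffices, and no smaller moment does.

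## 1 INTRODUCTION

Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016) compare data with a model whose normalizing constant may be unknown. Jitkrittum et al. (2020) adapted them to conditional densities on Euclidean spaces. Matteucci and Kalinke (2026) extended that construction to general domains under the name conditional kernel Stein discrepancy (CKSD). Their main result, Theorem 5 of that paper, is the reason the CKSD vanishes only for a correct model.

The existing proofs go through operators. Jitkrittum et al. (2020, Theorem 1) write the mean of the lifted Stein feature as an integral operator applied to a conditional mean, and then use that this operator is injective. Theirs is the shortest earlier argument we know. Matteucci and Kalinke (2026) start from the injectivity of a second integral operator and transfer it to the first. Both injectivity statements belong to Theorem 2 of Carmeli et al. (2010), which Glaser et al. (2025) also invoke for a related conditional discrepancy.

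We instead pair the mean with one vector at a time. The tools are classical. Testing a conditional moment against functions of the covariate goes back at least to Bierens (1982), and Muandet et al. (2020) do so with kernel test functions. The fact that only zero is orthogonal to a dense subspace also underlies the injectivity theorems (Carmeli et al., 2010, Proposition 10; Steinwart and Christmann, 2008, Theorem 4.26). The simplification is that this fact applies before any operator has been constructed. Our contributions are the following.

- We prove the theorem of Matteucci and Kalinke at full strength, in one display and one orthogonality argument (Theorem 3).
- We remove its square-integrability hypothesis (Theorem 5 and Corollary 6).
- We show that the remaining hypotheses, universality and a first moment, cannot be dropped (Lemma 8).

**Outline** Section 2 fixes the notation and recalls the CKSD. Section 3 states the results and compares the proofs. Section 4 treats a model with a heavy-tailed covariate. The proofs are in Appendix A, and Appendix B verifies the one fact about reproducing kernels that they use.

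## 2 BACKGROUND

This section introduces the objects that appear in the theorem.

### 2.1 Notation

**Probability** Let $\mathcal X$ and $\mathcal Y$ be measurable spaces, and let $\mathcal H$ and $\mathcal G$ be real separable Hilbert spaces. For a probability measure $\nu$ on $\mathcal X$, the space $L^p(\nu;\mathcal H)$ consists of the classes of measurable $f:\mathcal X\to\mathcal H$ with $\int\|f\|_{\mathcal H}^p\,\mathrm d\nu<\infty$. Vector-valued integrals are Bochner integrals, so they commute with taking the inner product against a fixed vector.

**Reproducing Kernel Hilbert Spaces** A family of bounded linear operators $\gamma_x:\mathcal H\to\mathcal G$, $x\in\mathcal X$, defines the kernel $K(x,x')=\gamma_x^*\gamma_{x'}$. Its reproducing kernel Hilbert space (RKHS) is, as a set,

$$
\mathcal H_K=\{f_g: g\in\mathcal G\},\qquad f_g(x):=\gamma_x^*g. \tag{1}
$$

This is the standard construction of an RKHS from a feature map; see Appendix B.

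We call $K$ *universal* if $\mathcal H_K$ consists of measurable functions and is a dense subspace of $L^2(\nu;\mathcal H)$ for every probability measure $\nu$ on $\mathcal X$. On a locally compact second-countable space, $K$ is *$C_0$-universal* if, in addition, the functions in $\mathcal H_K$ are continuous and vanish at infinity. This is the definition used by Matteucci and Kalinke (2026, Section 2.1), so density in $L^2$ is a hypothesis of their theorem.

### 2.2 Conditional Kernel Stein Discrepancy

Let $(X,Y)\sim P$, with marginal $P_X$ and conditional distributions $P_{Y|X=x}$. Let $Q_{Y|x}$ be a conditional model with Stein features $\psi(x,y):=\psi_{Q_{Y|x}}(y)\in\mathcal H$. The lifted feature is

$$
\Psi_Q(x,y):=\gamma_x\psi(x,y)\in\mathcal G .
$$

The two means of interest are

$$
m:=\mathbb E_P[\Psi_Q(X,Y)],\qquad h(x):=\int_{\mathcal Y}\psi(x,y)\,\mathrm dP_{Y|X=x}(y). \tag{2}
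$$

The CKSD is $D_Q(P):=\|m\|_{\mathcal G}$. It equals the norm of the mean embedding of $P$ under the kernel $k_Q(z,z')=\langle\Psi_Q(z),\Psi_Q(z')\rangle_{\mathcal G}$, since both norms have square $\mathbb E_{P\otimes P}[k_Q(Z,Z')]$.

In applications, the Stein features are chosen so that, for $P_X$-a.e. $x$,

$$
h(x)=0\quad\text{iff}\quad Q_{Y|x}=P_{Y|X=x}. \tag{3}
$$

## 3 THE CHARACTERIZING PROPERTY

We first describe the setting, then state the theorem, and finally weaken its moment condition.

### 3.1 Problem Statement

Given (3), the task is to show that $m=0$ exactly when $h=0$ almost everywhere. Our standing assumption only ensures that this statement has a meaning.

**Assumption 1.** (i) $P=P_X\otimes P_{Y|X}$ for a probability kernel $P_{Y|X}$. (ii) The map $\psi$ and the functions in $\mathcal H_K$ are measurable. (iii) The integrals in (2) exist, the second one for $P_X$-a.e. $x$. We set $h(x)=0$ on the exceptional set.

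**Remark 2.**

(a) **Measurability.** The maps $\langle g,\Psi_Q(x,y)\rangle_{\mathcal G}=\langle f_g(x),\psi(x,y)\rangle_{\mathcal H}$ and $\langle v,h(x)\rangle_{\mathcal H}$ are measurable for all $g\in\mathcal G$ and $v\in\mathcal H$. By separability, so are $\Psi_Q$ and $h$.

(b) **The original setting is covered.** Matteucci and Kalinke (2026) take $\mathcal Y$ Polish, which gives (i) (Kallenberg, 2021, Theorem 8.5). They take $\psi$ to be $P$-Bochner integrable, $K$ to be $C_0$-universal, and $\sup_x\|\gamma_x\|_{\mathrm{op}}<\infty$, which gives (ii) and (iii).

### 3.2 Main Result

By Remark 2(b), the following result, proved in Appendix A.1, contains Theorem 5 of Matteucci and Kalinke (2026).

**Theorem 3 (Characterization).** *Let Assumption 1 hold, let $K$ be universal, and let $h\in L^2(P_X;\mathcal H)$. Then $m=0$ iff $h=0$ $P_X$-a.e.*

The proof consists of checking that $\langle g,m\rangle_{\mathcal G}=\langle f_g,h\rangle_{L^2(P_X;\mathcal H)}$. The functions $f_g$ are dense by hypothesis, and the claim follows.

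**Remark 4.**

(a) **Steps that are avoided.** With its citations unfolded, the proof of Matteucci and Kalinke (2026) has five steps.

1. Disintegrate a vector-valued integral to obtain $m=Sh$, where $Sf=\int\gamma_xf(x)\,\mathrm dP_X(x)$.
2. Show that the inclusion $\iota:\mathcal H_K\to L^2(P_X;\mathcal H)$ is bounded.
3. Represent $\iota^*$ and $L=\iota\iota^*$ as integral operators with kernel $K$.
4. Deduce from density that $\iota^*$ is injective, and then that $L$ is.
5. Factor $L$ through $S$ to conclude that $S$ is injective.

Steps 2–4 are Propositions 3 and 10 of Carmeli et al. (2010), the first of which is derived from three propositions of Carmeli et al. (2006). Jitkrittum et al. (2020) treat the canonical feature map, for which $S=\iota^*$. They can omit $L$ and Step 5 but need the rest. The proof in Appendix A.1 uses none of $S$, $\iota$, $\iota^*$ and $L$, and it applies Fubini's theorem only to a real-valued function.

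(b) **Hypotheses that are not needed.** The proof does not use local compactness, second countability, continuity or decay of the functions in $\mathcal H_K$, or a uniform bound on $\gamma_x$. It uses density only for the measure $P_X$.

### 3.3 Additional Guarantees

**First Moments** Universality provides density for every probability measure, so we may choose one that is adapted to $h$. This gives the next result, proved in Appendix A.2.

**Theorem 5 (A first moment suffices).** *Theorem 3 remains true with $h\in L^1(P_X;\mathcal H)$ in place of $h\in L^2(P_X;\mathcal H)$.*

If $\psi$ is $P$-integrable, then $h$ is $P_X$-integrable. The square-integrability hypothesis can therefore be deleted from both Theorem 5 and Corollary 8 of Matteucci and Kalinke (2026). We record the resulting statement about the CKSD, derived in Appendix A.3.

**Corollary 6 (Validity of the CKSD).** *Let Assumption 1 and (3) hold, let $K$ be universal, and let $\mathbb E_P\|\psi(X,Y)\|_{\mathcal H}<\infty$. Then $D_Q(P)=0$ iff $Q_{Y|x}=P_{Y|X=x}$ for $P_X$-a.e. $x$.*

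**Remark 7.** For $C_0$-universal kernels, Theorem 5 can also be deduced from the uniform density of $\mathcal H_K$ in $C_0(\mathcal X;\mathcal H)$ (Carmeli et al., 2010, Theorem 1). That result rests on representing every bounded linear functional on $C_0(\mathcal X;\mathcal H)$ by a bounded function and a probability measure. Our reweighting produces a representation of the same form, but explicitly, so no representation theorem is required. For scalar kernels, the corresponding route uses embeddings of signed measures (Sriperumbudur et al., 2011), as in Li et al. (2026, Lemma 1).

**Sharpness** The following lemma, proved in Appendix A.4, shows what happens without either hypothesis of Theorem 5. Its first part restates the converse direction of Carmeli et al. (2010, Theorem 2) in terms of Stein features.

**Lemma 8 (Both hypotheses are needed).** *In each case below, there are $P$, $Q_{Y|\cdot}$ and $\psi$ satisfying Assumption 1 and (3) such that $D_Q(P)=0$, although $Q_{Y|x}\ne P_{Y|X=x}$ for every $x$.*

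*(i) $K$ is any non-universal kernel with $\sup_x\|\gamma_x\|_{\mathrm{op}}<\infty$ whose RKHS consists of measurable functions. Here $h$ can be taken in $L^2(P_X;\mathcal H)$.*

*(ii) $K$ is a suitable $C_0$-universal scalar kernel on $\mathbb N=\{1,2,\dots\}$. Here $h$ can be taken in $L^p(P_X;\mathbb R)$ for all $0<p<1$.*

## 4 EXAMPLE APPLICATION

The difference between Theorems 3 and 5 already appears in linear regression. Let $\mathcal X=\mathcal Y=\mathbb R$, and let $\mathcal H$ be the RKHS of $\ell(y,y')=e^{-(y-y')^2/2}$. The model $Q_{Y|x}=\mathcal N(x,1)$ has the Langevin–Stein feature

$$
\psi(x,y)=(x-y)\,\ell(\cdot,y)+\partial_y\ell(\cdot,y).
$$

Suppose that in fact $Y\sim\mathcal N(0,1)$ is independent of $X$, and that $X$ has a Student $t$ distribution with two degrees of freedom.

Both $\ell(\cdot,y)$ and $\partial_y\ell(\cdot,y)$ have norm one. Hence $\|\psi(x,y)\|_{\mathcal H}\le|x|+|y|+1$, which is $P$-integrable. Gaussian integration by parts gives

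$$
h(x)=x\,\mathbb E[\ell(\cdot,Y)].
$$

The function $\mathbb E[\ell(\cdot,Y)]$ is strictly positive, so (3) holds. Since $\mathbb E[X^2]=\infty$, we have $h\notin L^2(P_X;\mathcal H)$, and Theorem 3 does not apply. Corollary 6 nevertheless gives $D_Q(P)>0$ for every universal $K$ with $\sup_x\|\gamma_x\|_{\mathrm{op}}<\infty$.

### AI use statement

The text and proofs of this paper were produced by an AI system.

## A PROOFS

Appendix A.1 proves the main theorem. Appendices A.2–A.4 concern only the additional guarantees.

### A.1 Proof of Theorem 3

For every $g\in\mathcal G$,

$$
\langle g,m\rangle_{\mathcal G}
\overset{(a)}{=}\mathbb E_P\langle f_g(X),\psi(X,Y)\rangle_{\mathcal H}
\overset{(b)}{=}\int_{\mathcal X}\langle f_g(x),h(x)\rangle_{\mathcal H}\,\mathrm dP_X(x). \tag{4}
$$

Step (a) moves $g$ inside the expectation and uses $\gamma_X^*g=f_g(X)$. Step (b) integrates over $y$ first, which Fubini's theorem allows because the real integrand is dominated by the integrable function $\|g\|_{\mathcal G}\|\Psi_Q\|_{\mathcal G}$.

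By (4) and (1), $m=0$ iff $h$ is orthogonal to $\mathcal H_K$ in $L^2(P_X;\mathcal H)$. Since $\mathcal H_K$ is dense in that space, this holds iff $h=0$ $P_X$-a.e. ∎

### A.2 Proof of Theorem 5

Identity (4) used only Assumption 1. Put

$$
w:=1+\|h\|_{\mathcal H},\qquad c:=\int w\,\mathrm dP_X\in[1,\infty),\qquad \mathrm d\nu:=\frac wc\,\mathrm dP_X .
$$

Then $\nu$ is a probability measure with the same null sets as $P_X$. The function $h/w$ is bounded, so it lies in $L^2(\nu;\mathcal H)$, and (4) reads

$$
\langle g,m\rangle_{\mathcal G}=c\,\langle f_g,h/w\rangle_{L^2(\nu;\mathcal H)}.
$$

Since $\mathcal H_K$ is dense in $L^2(\nu;\mathcal H)$, we have $m=0$ iff $h/w=0$ $\nu$-a.e., that is, iff $h=0$ $P_X$-a.e. ∎

### A.3 Proof of Corollary 6

We have $\int\|h\|_{\mathcal H}\,\mathrm dP_X\le\mathbb E_P\|\psi(X,Y)\|_{\mathcal H}<\infty$. By Theorem 5, $D_Q(P)=\|m\|_{\mathcal G}$ vanishes iff $h=0$ $P_X$-a.e. Now apply (3). ∎

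### A.4 Proof of Lemma 8

In both cases, let $\mathcal Y=\{-1,1\}$, let $Q_{Y|x}$ be uniform, and let $P_{Y|X=x}=\delta_1$. Set $\psi(x,y)=y\,u(x)$, where $u:\mathcal X\to\mathcal H$ is measurable and nonzero $P_X$-a.e. Whenever $u(x)\neq0$, the mean of $\psi(x,\cdot)$ vanishes under the uniform distribution and under no other. Thus (3) holds, and $h=u$. It remains to choose $P_X$ and $u$ so that $m=\int\gamma_xu(x)\,\mathrm dP_X(x)$ exists and is zero.

**(i)** The functions in $\mathcal H_K$ are bounded, so they belong to $L^2(\nu;\mathcal H)$ for every probability measure $\nu$. As $K$ is not universal, one of these spaces contains a nonzero $u$ orthogonal to $\mathcal H_K$. Let $P_X$ be the corresponding $\nu$ conditioned on $\{u\ne0\}$. Then $u\in L^2(P_X;\mathcal H)$, the mean $m$ exists because the $\gamma_x$ are uniformly bounded, and (4) gives $m=0$.

**(ii)** Let $\mathcal H=\mathbb R$, and let $\mathcal G=\ell^2(\mathbb N)$ with standard basis $(e_n)_{n\ge1}$. Put $e_0:=0$. Identifying operators $\mathbb R\to\mathcal G$ with vectors, set

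$$
\gamma_n:=2^{-n}e_n-2^{-(n-1)}e_{n-1},\qquad P_X(\{n\}):=2^{-n},\qquad u(n):=2^n .
$$

Since $\|\gamma_n\|_{\mathcal G}\le3\cdot2^{-n}$, every $f_g$ vanishes at infinity. Moreover, $2^jf_{e_j}=\mathbf 1_{\{j\}}-\mathbf 1_{\{j+1\}}$, so $\mathcal H_K$ contains $\mathbf 1_{\{j\}}-\mathbf 1_{\{N\}}$ for all $j<N$. For any probability measure $\nu$, these functions converge to $\mathbf 1_{\{j\}}$ in $L^2(\nu;\mathbb R)$ as $N\to\infty$. The indicators $\mathbf 1_{\{j\}}$ span a dense subspace, so $K$ is $C_0$-universal.

The series $m=\sum_n\gamma_n$ converges absolutely and telescopes to $\lim_N2^{-N}e_N=0$. Finally, $\int|u|^p\,\mathrm dP_X=\sum_n2^{-(1-p)n}<\infty$ for $0<p<1$. ∎

## B EXTERNAL RESULTS

The only fact about RKHSs used in Appendix A is the description (1). We include its proof, so that no step depends on a citation.

**Theorem B.1 (Part of Proposition 1; Carmeli et al., 2010).** *Let $\mathcal H_K$ be a Hilbert space of functions $\mathcal X\to\mathcal H$ whose evaluation maps $\operatorname{ev}_x$ are bounded and satisfy $\operatorname{ev}_x\operatorname{ev}_{x'}^*=\gamma_x^*\gamma_{x'}$ for all $x,x'\in\mathcal X$. Then (1) holds.*

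*Proof.* The vectors $\operatorname{ev}_x^*v$, with $x\in\mathcal X$ and $v\in\mathcal H$, span a dense subspace of $\mathcal H_K$, since a function orthogonal to all of them vanishes everywhere. They have the same pairwise inner products as the vectors $\gamma_xv$. Hence there is a linear isometry $V:\mathcal H_K\to\mathcal G$ with $V\operatorname{ev}_x^*=\gamma_x$. Taking adjoints gives $V^*g=f_g$, and $V^*$ is onto because $V^*V$ is the identity. ∎
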